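# Shape sensitivity analysis of cost functionals with measurable integrands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shape derivative of costs $\int_\Omega j(Cu)\,dx$, where $u$ solves a partial differential equation and $Cu$ is a scalar observation. The adjoint formula of Kasumba and Kunisch avoids differentiating $u$, but needs a quadratic Taylor estimate for $j$. We prove such a formula for locally bounded Borel integrands, under a transversality condition on the reference observation and a pointwise Hölder condition on $j$ at its critical levels. Analytic observations with arbitrarily degenerate critical sets are admitted. The adjoint equation must be solvable, and the state must be Hölder continuous in a norm that controls the observation in a Sobolev space. For nondegenerate stationary Navier–Stokes flows with analytic data and a nonconstant analytic observation, only finitely many levels impose a condition on $j$. The required Hölder exponent is determined by the measure of sublevel sets, and examples show that it cannot be lowered.

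**Key words:** Shape derivative, discontinuous cost, Navier–Stokes equations, resolution of singularities.

## 1 Introduction

We are concerned with the dependence on the domain $\Omega$ of

$$J(u,\Omega)=\int_\Omega j(Cu)\,dx, \tag{1}$$

where the state $u$ satisfies a partial differential equation

$$E(u,\Omega)=0. \tag{2}$$

The observation $Cu$ is scalar and may be nonlinear in $u$. In vortex control, typical choices are $\operatorname{curl}u$ and $\det\nabla u$.

Ito, Kunisch and Peichl [8] rearranged the difference quotient of a cost so that the derivative of the state is not needed. Kasumba and Kunisch [9, Theorem 2.1] extended this to (1) with affine $C$. They assume that the state changes by $o(|t|^{1/2})$ under a deformation of size $t$. They also require $j'(Cu)\in L^2$, $j(Cu)\in W^{1,1}$ and a quadratic bound for the Taylor remainder of $j$. Later Lagrangian methods [5, 11, 15, 17] relax the assumptions on the state, but take differentiability of the cost with respect to the state as a hypothesis. Costs of maximum type are treated in [16], and locally Lipschitz definable objectives in finite dimensions in [4]. These works do not establish differentiability for discontinuous integrands, such as the one that measures the vortex region $\{\det\nabla u>c\}$.

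Here $j$ is a locally bounded Borel function. Write $w=Cu$ for the observation on the reference domain. The results are as follows.

* Theorem 2.1 gives the adjoint formula, with $j'(w)$ interpreted as a distribution. The adjoint equation must be solvable. The state may change by $o(|t|^{1/\kappa})$ if $1<\kappa\le2$, or by $O(t)$ if $\kappa=1$, in a norm that controls the observation in $W^{\kappa,p}$, $p>d$. The rate in [9] is $\kappa=2$.
* At regular points of a smooth $w$, nothing is asked of $j$. At critical points where $w$ is analytic, it suffices that $j$ is pointwise Hölder of order $s$ with $s+\beta(1-2/p)>\kappa$, where $|\{|w-c|\le r\}|=O(r^\beta)$ at the critical level $c$.
* For nondegenerate Navier–Stokes flows with analytic data and a nonconstant analytic observation, the condition becomes $s+\beta>1$ at finitely many levels. For $0<s<1$ it is also necessary for this class of integrands, provided some deformation raises $w$ at all critical points of the level (Theorem 3.1).

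The extension has a price. Where $j$ is rough, we need derivatives of the observation, which [9] does not. Remark 2.3 shows that this cannot be avoided. Rough integrands of vector-valued observations are not treated.

The proof combines the rearrangement of [8, 9] with an integration by parts across the level sets of $w$. Removing the derivative from an integrand in this way is familiar from Malliavin calculus [6] and from derivatives of probability functions [18]. Convergence in variation of image measures under Sobolev perturbations is studied in [1]. The use of resolution of singularities for powers of an analytic function goes back to [3] and to Bernstein and Gelfand. What we add is a remainder estimate for Sobolev perturbations that remains valid through degenerate critical points. We know of no earlier shape derivative under such hypotheses.

Section 2 contains the general theorem, and Section 3 applies it to the Navier–Stokes equations. The construction for analytic observations is given in the Appendix.

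## 2 Shape derivative

Let $D\subset\mathbb R^d$, $d=2,3$, be a bounded domain of class $C^2$, and let $\Omega\subset D$ be a Lipschitz domain. For

$$h\in\mathscr H=\{h\in C^2(\bar D)^d:\ h|_{\partial D}=0\}$$

and small $|t|$, put $T_t=\mathrm{id}+th$, $\Omega_t=T_t(\Omega)$ and $I_t=\det DT_t$. Then $I_t=1+t\operatorname{div}h+O(t^2)$ uniformly.

If $u_t$ is a state on $\Omega_t$, we set $u^t=u_t\circ T_t$ and $u=u^0$. The transported equation and observation are written as $\tilde E(u^t,t)=0$ and $(Cu_t)\circ T_t=\tilde C(u^t,t)$. Thus $w=\tilde C(u,0)$ and

$$J(u_t,\Omega_t)=\int_\Omega j\big(\tilde C(u^t,t)\big)\,I_t\,dx. \tag{3}$$

### 2.1 Notation

We fix $\kappa\in[1,2]$ and $p\in(d,\infty]$, and put $V=W^{\kappa,p}(\Omega)\subset C(\bar\Omega)$. For $p=\infty$ this means $C^{0,1}$ if $\kappa=1$, and $C^{1,\kappa-1}$ otherwise. The symbol $\lesssim$ denotes an inequality up to a constant independent of the variables being estimated. For a vector field $Z$ we write $Zg=Z\cdot\nabla g$.

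A *critical point* of $w$ is a point of $\Omega$ where $\nabla w=0$, or a point of $\partial\Omega$ where the tangential gradient vanishes. The value of $w$ there is a *critical level*.

Two standard facts will be used. First, extension and mollification give, for $\delta\in V$ and $0<\ell\le1$, a field $G\in C^\infty(\bar\Omega)^d$ with

$$\|\nabla\delta-G\|_{L^p}\lesssim\ell^{\kappa-1}\|\delta\|_V,\qquad \|G\|_{L^p}\lesssim\|\delta\|_V,\qquad \|DG\|_{L^p}\lesssim\ell^{\kappa-2}\|\delta\|_V. \tag{4}$$

Second, let $g$ be a locally bounded Borel function with primitive $k$, and let $v\in W^{1,1}_{\rm loc}$ be bounded. Then $k(v)\in W^{1,1}_{\rm loc}$, and by [12, 14]

$$\nabla k(v)=g(v)\nabla v\quad\text{a.e.} \tag{5}$$

### 2.2 Transversal fields

**Definition 2.1.** Let $U\subset\mathbb R^d$ be open and bounded. Let $\sigma\in C^\infty(U)$ vanish on $U\cap\partial\Omega$ and be nonzero a.e., and suppose that $w$ is smooth on $U'=\{x\in U\cap\Omega:\sigma(x)\ne0\}$. A smooth vector field $Z$ on $U'$ is *transversal on $U$, at level $c$, with exponent $\beta\geq0$*, if $m=Zw$ is nonzero a.e. and the following hold on $U'$.

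* **(Z1)** The functions $m$, $Z_i$, $ZZ_i$, $\operatorname{div}Z$ and $Z(\operatorname{div}Z)$ are bounded.
* **(Z2)** $|w-c|+|Zm|+|ZZm|\lesssim|m|$ and $|Z\sigma|\lesssim|\sigma|$.
* **(Z3)** $|\{|m|\le r\}|\lesssim r^\beta$ for $r>0$.

The next lemma provides examples.

**Lemma 2.1.** *Let $x_0\in\bar\Omega$ and $c=w(x_0)$. Suppose that $w$ is smooth near $x_0$, and that $\partial\Omega$ is smooth near $x_0$ if $x_0\in\partial\Omega$. A transversal field at level $c$ exists on a neighbourhood of $x_0$ in each of the following cases.*

1. *$x_0$ is not critical. Then $\beta$ is arbitrary.*
2. *$x_0\in\Omega$ is a nondegenerate critical point. Then $\beta=d/2$.*
3. *$x_0\in\partial\Omega$ is a nondegenerate critical point of $w|_{\partial\Omega}$, and $\nabla w(x_0)\ne0$. Then $\beta=(d+1)/2$.*
4. *Near $x_0$, $w$ is real analytic and nonconstant, and $\partial\Omega$ is analytic if $x_0\in\partial\Omega$. Then any $\beta$ with $|\{x\in\Omega:|w-c|\le r\}|\lesssim r^\beta$ is admissible.*

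*Proof.* At an interior point take $\sigma=1$. In case 1 use $Z=\nabla w/|\nabla w|^2$, so that $m=1$. In case 2 use $Z=\nabla w$. Then $m=|\nabla w|^2\asymp|x-x_0|^2$, and $w-c$, $Zm$, $ZZm$ are all $O(|x-x_0|^2)$.

At a boundary point choose coordinates $(z,\rho)$ with $\Omega=\{\rho>0\}$, and take $\sigma=\rho$. In case 1 we may assume $\partial_{z_1}w\ne0$ and use $Z=(\partial_{z_1}w)^{-1}\partial_{z_1}$.

In case 3, take $\pm(w(z,\rho)-w(z,0))$ as the new last coordinate and apply the Morse lemma in $z$. This gives $w-c=Q(z)\pm\rho$, with $Q$ a nondegenerate quadratic form. Put

$$\mu=(|z|^4+\rho^2)^{1/2},\qquad Z=\mu^{-1}\big(|z|^2\nabla Q\cdot\nabla_z\pm\rho^2\partial_\rho\big).$$

Then $m\asymp\mu$ and $|Z\rho|\le\rho$. The field $Z$ is smooth off the origin and invariant under the dilations $(z,\rho)\mapsto(\tau z,\tau^2\rho)$. It therefore preserves degrees of homogeneity, and its divergence has degree zero. This proves (Z1) and (Z2), which persist under smooth changes of coordinates. Finally, $|\{\mu\le r\}|\asymp r^{(d+1)/2}$.

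Case 4 follows from Lemma A.1. ∎

Integration by parts along a transversal field produces no boundary terms.

**Lemma 2.2.** *Let $\psi\in W^{1,1}_{\rm loc}(U')$ be bounded and vanish outside a compact subset of $U$. If $Z\psi\in L^1(U')$, then $\int_{U'}\operatorname{div}(\psi Z)\,dx=0$.*

*Proof.* Let $\zeta$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $\zeta_n=\zeta(n|\sigma|)$. Then $\zeta_n\psi$ has compact support in $U'$, so $\int\operatorname{div}(\zeta_n\psi Z)\,dx=0$. By (Z2), $Z\zeta_n$ is uniformly bounded. Since $\zeta_n\to1$ and $Z\zeta_n\to0$ pointwise, dominated convergence gives the claim. ∎

### 2.3 The Eulerian derivative

**Definition 2.2.** The Eulerian derivative along the states $u_t$ is

$$dJ(u,\Omega)h=\lim_{t\to0}\frac{J(u_t,\Omega_t)-J(u,\Omega)}{t}.$$

We call $J$ shape differentiable if this limit exists for every $h\in\mathscr H$ and is linear and continuous in $h$.

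Let $X$ and $Y$ be Banach spaces. All partial derivatives of $\tilde E$ and $\tilde C$ below are taken at $(u,0)$. We make four assumptions.

**(H1)** The maps $\tilde E$ and $\tilde C$ are $C^1$ near $(u,0)\in X\times\mathbb R$, with values in $Y$ and $V$, respectively.

**(H2)** There are solutions $u^t$ of $\tilde E(u^t,t)=0$, not necessarily unique, with

$$\|u^t-u\|_X=o(|t|^{1/\kappa})\ \text{ if }\kappa>1,\qquad \|u^t-u\|_X=O(t)\ \text{ if }\kappa=1.$$

**(H3)** If $\kappa>1$, the first order Taylor remainders of $\tilde E(\cdot,0)$ and $\tilde C(\cdot,0)$ at $u$ are $O(\|v-u\|_X^\kappa)$.

**(H4)** The function $j:\mathbb R\to\mathbb R$ is Borel and locally bounded. The set $\bar\Omega$ is covered by open sets $U$, each of one of the following types.

* **(a)** On a neighbourhood of the closure of $w(U\cap\Omega)$, the function $j$ is of class $C^{1,\kappa-1}$ if $\kappa>1$. If $\kappa=1$, it is Lipschitz there, and is differentiable at $w(x)$ for a.e. $x\in U\cap\Omega$.
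* **(b)** There is a transversal field on $U$, at a level $c$ and with exponent $\beta$. Moreover, for some affine function $l$ and some $s\ge0$,
$$|j(y)-l(y)|\lesssim|y-c|^s\ \text{ near }c,\qquad \gamma:=s+\beta(1-2/p)>\kappa. \tag{6}$$

**Remark 2.1.** Assumption (H4) involves only the reference observation. The perturbed observations need not be analytic or have regular level sets. For $s=0$, the first condition in (6) is void. By Lemma 2.1, (H4) thus places no restriction on $j$ at regular points of a smooth $w$.

The essential step is the following expansion. For a nonnegative $a\in C^\infty(\bar\Omega)$, put $\Phi_a(\delta)=\int_\Omega a\,j(w+\delta)\,dx$.

**Lemma 2.3.** *Suppose that (H4) holds with $\operatorname{supp}a$ in place of $\bar\Omega$. Then there is $\Lambda_a\in V^*$ such that, as $\varepsilon=\|\delta\|_V\to0$,*

$$\int_\Omega a\,|j(w+\delta)-j(w)|\,dx\to0, \tag{7}$$

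$$\Phi_a(\delta)-\Phi_a(0)-\Lambda_a\delta=\begin{cases}O(\varepsilon^\kappa),&\kappa>1,\\ o(\varepsilon),&\kappa=1.\end{cases} \tag{8}$$

*The functional $\Lambda_a$ is additive in $a$. If $a$ is supported in a set of type (a), then $\Lambda_a\delta=\int a\,j'(w)\delta\,dx$. If it is supported in a set of type (b), then, with $\xi=Z/m$,*

$$\Lambda_a\delta=\int_\Omega a\,l'\,\delta\,dx-\int_{U'}(j-l)(w)\operatorname{div}(a\delta\xi)\,dx. \tag{9}$$

*Proof.* By a partition of unity we may assume that $a$ has compact support in one set $U$. For type (a), the assertions follow from Taylor's formula if $\kappa>1$, and from dominated convergence if $\kappa=1$.

Let $U$ be of type (b). Affine integrands cause no remainder, so we assume $l=0$. After a translation we may also assume $c=0$. Then $|j(y)|\lesssim|y|^s$ on bounded intervals. Throughout, $0<\varepsilon\le1$ and $\|\delta\|_{L^\infty}\lesssim\varepsilon$.

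*Step 1: decomposition.* Choose a nonnegative $\theta\in C_c^\infty(\frac12,2)$ with $\sum_{r\in2^{\mathbb Z}}\theta(y/r)=1$ for $y>0$. For dyadic $r$ put

$$a_r=a\,\theta(|m|/r),\qquad A_r=\{x\in U':r/2\le|m|\le2r\}.$$

Since $m$ is bounded, only $r\lesssim1$ occur, and $\sum_r a_r=a$ a.e. Write $b^\sharp=\operatorname{div}(b\xi)$. Conditions (Z1) and (Z2) give, on $A_r$,

$$|w|\lesssim r,\qquad |\xi|+|Z\xi|\lesssim r^{-1},\qquad |b^\sharp|\lesssim r^{-1}(|b|+|Zb|),$$

$$|a_r|+|Za_r|\lesssim1,\qquad |a_r^\sharp|+|Za_r^\sharp|\lesssim r^{-1}.$$

By (Z3) and Hölder's inequality,

$$\int_{A_r}|f_1f_2|\,dx\lesssim r^{\gamma-s}\|f_1\|_{L^p}\|f_2\|_{L^p}. \tag{10}$$

Define $\Lambda_r\delta=-\int j(w)(\delta a_r)^\sharp\,dx$. Since $|j(w)|\lesssim r^s$ on $A_r$, we obtain

$$|\Lambda_r\delta|\le\int|j(w)(\delta a_r)^\sharp|\,dx\lesssim r^{\gamma-1}\varepsilon. \tag{11}$$

As $\gamma>1$, the sum $\sum_r\Lambda_r$ converges in $V^*$. It equals the functional in (9).

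*Step 2: an exact identity.* For a locally bounded Borel function $g$ with primitive $k$, set

$$T(g,\delta,b)=\int\,[g(w+\delta)-g(w)]\,b\,dx.$$

Let $b\in W^{1,1}_{\rm loc}(U')$ be bounded, vanish outside $A_r\cap\operatorname{supp}a$, and satisfy $Zb\in L^1$. By (5) and $\xi\cdot\nabla w=1$,

$$\xi\cdot\nabla[k(w+\delta)-k(w)]=g(w+\delta)-g(w)+g(w+\delta)\,\xi\cdot\nabla\delta .$$

Lemma 2.2 with $\psi=[k(w+\delta)-k(w)]\,b/m$ yields

$$T(g,\delta,b)=-\int g(w+\delta)\,(\xi\cdot\nabla\delta)\,b\,dx-\int[k(w+\delta)-k(w)]\,b^\sharp\,dx. \tag{12}$$

If $r\ge\varepsilon$ and $0\le\tau\le1$, then $|j(w+\tau\delta)|\lesssim r^s$ on $A_r$. Hence (12) implies

$$|T(j,\tau\delta,b)|\lesssim r^{s-1}\int_{A_r}\Big(|\nabla\delta|\,|b|+|\delta|\,(|b|+|Zb|)\Big)dx. \tag{13}$$

*Step 3: proof of (7).* Fix $r$ and $\nu>0$. Continuous functions are dense in $L^1$ of the image of $a_r\,dx$ under $w$. So there is a continuous $\tilde j$ such that $g=|j-\tilde j|$ satisfies $\int g(w)a_r\,dx<\nu$.

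By (12), $T(g,\delta,a_r)=O(\varepsilon)$, with a constant depending on $g$ and $r$. Also $\tilde j(w+\delta)\to\tilde j(w)$ uniformly. Therefore

$$\limsup_{\varepsilon\to0}\int|j(w+\delta)-j(w)|\,a_r\,dx\le2\nu .$$

Since $\nu$ is arbitrary and $j$ is locally bounded, summation over $r$ proves (7).

*Step 4: the terms with $r<\varepsilon$.* Put $R_r=T(j,\delta,a_r)-\Lambda_r\delta$. The left side of (8) equals $\sum_rR_r$. The weights $a_r$ with $r<\varepsilon$ are supported in $\{|m|\le2\varepsilon\}$, where $|j(w)|+|j(w+\delta)|\lesssim\varepsilon^s$. By (Z3) and (11),

$$\sum_{r<\varepsilon}|R_r|\lesssim\varepsilon^{s+\beta}+\varepsilon\sum_{r<\varepsilon}r^{\gamma-1}\lesssim\varepsilon^\gamma. \tag{14}$$

*Step 5: the terms with $r\ge\varepsilon$.* Take $g=j$ and $b=a_r$ in (12), and use $k(w+\delta)-k(w)=\delta\int_0^1j(w+\tau\delta)\,d\tau$. The remainder then has the same form as the expression from which it came:

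$$R_r=-T(j,\delta,a_r\,\xi\cdot\nabla\delta)-\int_0^1T(j,\tau\delta,\delta a_r^\sharp)\,d\tau. \tag{15}$$

The weight $b=\delta a_r^\sharp$ satisfies $|b|+|Zb|\lesssim r^{-1}(|\delta|+|\nabla\delta|)$. By (13) and (10),

$$|T(j,\tau\delta,\delta a_r^\sharp)|\lesssim r^\gamma(\varepsilon/r)^2. \tag{16}$$

For the first term in (15), take $G$ from (4) with $\ell=\varepsilon/r$. A direct estimate gives

$$|T(j,\delta,a_r\,\xi\cdot(\nabla\delta-G))|\lesssim r^{\gamma-1}\ell^{\kappa-1}\varepsilon=r^\gamma(\varepsilon/r)^\kappa .$$

The weight $b=a_r\,\xi\cdot G$ satisfies $|b|+|Zb|\lesssim r^{-1}(|G|+|DG|)$. So (13), (10) and (4) give

$$|T(j,\delta,a_r\,\xi\cdot G)|\lesssim r^{\gamma-2}\ell^{\kappa-2}\varepsilon^2=r^\gamma(\varepsilon/r)^\kappa .$$

Consequently

$$|R_r|\lesssim r^{\gamma-\kappa}\varepsilon^\kappa\qquad(r\ge\varepsilon). \tag{17}$$

Since $\gamma>\kappa$, the estimates (14) and (17) prove (8) for $\kappa>1$.

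Let $\kappa=1$. By (14) and (17), it suffices to show $R_r=o(\varepsilon)$ for each fixed $r$. The second term in (15) is $O(\varepsilon^2)$ by (16). The first is bounded by a constant times

$$\varepsilon\,\|a_r\,(j(w+\delta)-j(w))\|_{L^{p'}},\qquad p'=\frac p{p-1}<\infty .$$

This is $o(\varepsilon)$ by (7) and the local boundedness of $j$. ∎

We write $\Lambda$ for $\Lambda_a$ with $a\equiv1$. By (8) it is independent of the covering and of the fields, and it takes the place of $j'(w)$. We can now state the main theorem.

**Theorem 2.1.** *Assume (H1)–(H4), and let $\lambda\in Y^*$ solve the adjoint equation*

$$\langle\lambda,\partial_u\tilde E\,\psi\rangle=\Lambda(\partial_u\tilde C\,\psi)\qquad\text{for all }\psi\in X. \tag{18}$$

*Then the Eulerian derivative in the direction $h$ exists, and*

$$dJ(u,\Omega)h=-\frac{d}{dt}\langle\lambda,\tilde E(u,t)\rangle\Big|_{t=0}+\int_\Omega j(w)\operatorname{div}h\,dx+\Lambda(\partial_t\tilde C). \tag{19}$$

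*Proof.* Put $z_t=u^t-u$ and $\delta_t=\tilde C(u^t,t)-w$. Since $u^t\to u$, (H1) gives

$$\tilde E(u^t,t)-\tilde E(u^t,0)=t\,\partial_t\tilde E+o(t).$$

By (H2) and (H3), or by (H1) and (H2) if $\kappa=1$,

$$\tilde E(u^t,0)-\tilde E(u,0)=\partial_u\tilde E\,z_t+o(t).$$

The same relations hold for $\tilde C$. Hence

$$\partial_u\tilde E\,z_t=-t\,\partial_t\tilde E+o(t)\ \text{ in }Y,\qquad \delta_t=\partial_u\tilde C\,z_t+t\,\partial_t\tilde C+o(t)\ \text{ in }V. \tag{20}$$

In particular, $\|\delta_t\|_V$ has the rate stated in (H2). The remainder in (8) is therefore $o(t)$ for $\delta=\delta_t$. From (3), (7) and (8),

$$\begin{aligned}J(u_t,\Omega_t)-J(u,\Omega)&=\int_\Omega[j(w+\delta_t)-j(w)]\,dx+\int_\Omega j(w+\delta_t)(I_t-1)\,dx\\&=\Lambda\delta_t+t\int_\Omega j(w)\operatorname{div}h\,dx+o(t).\end{aligned}$$

Finally, (18) and (20) give

$$\Lambda\delta_t=-t\,\langle\lambda,\partial_t\tilde E\rangle+t\,\Lambda(\partial_t\tilde C)+o(t).$$

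Division by $t$ proves (19). ∎

**Remark 2.2.** Assumption (H4) entered only through (7) and (8). If $j$ has a globally Lipschitz gradient, these hold with $\kappa=2$ and $V=L^2(\Omega)$, also for vector-valued observations. This is the situation of [9]. When $j(w)\in W^{1,1}$, integrating the middle term of (19) by parts produces the boundary integral in their formula.

**Remark 2.3.** The space $V$ cannot be replaced by $C^{0,\alpha}$ with $\alpha<1$, even for continuous $j$ and differentiable states. Take $\Omega=(0,1)^2$ and $\delta_t=t\,v(x_1)$, with $w=x_1$ and $v\in C^{0,\alpha}_c(0,1)$ not of bounded variation. Suppose that $t^{-1}\int_\Omega[j(w+\delta_t)-j(w)]\,dx$ converged for every $j\in C_0(\mathbb R)$. The uniform boundedness principle would give $|\int j'v|\lesssim\|j\|_{L^\infty}$ for all test functions $j$. Then $v$ would have bounded variation, a contradiction.

**Remark 2.4.** For $\kappa>1$ and $p=\infty$, the bound $\kappa$ in (6) cannot be lowered. Let $\Omega$ be the unit disc, $X=Y=\mathbb R$, $u=0$ and $\tilde C(v,t)=|x|^{2n}+v$. Then $\beta=1/n$ at the origin. Choose $s>0$, $s\neq1$, with $1<s+\beta<\kappa$, and put

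$$j(y)=|y|^s-by,\qquad b=\frac s\pi\int_\Omega w^{s-1}dx .$$

For constants $v>0$,

$$\Phi_1(v)-\Phi_1(0)=\pi\beta\,v^{s+\beta}\int_0^{1/v}\big[(z+1)^s-z^s-sz^{s-1}\big]z^{\beta-1}dz .$$

The integrand has one sign and is integrable on $(0,\infty)$, so the last integral has a nonzero limit as $v\downarrow0$.

Now take $\tilde E(v,t)=v^M-t^N$, with $M$ odd, $N$ even and $1/\kappa<N/M<1/(s+\beta)$. Then (H1)–(H3) hold. Equation (18), with $\Lambda$ given by $j'(w)\in L^1$, reads $0=0$. Nevertheless, the difference quotients of $J$ are unbounded.

## 3 Examples

Let $\Omega$ be of class $C^2$ and $f\in C^\infty(\bar D)^d$. Let $(u,q)$ solve

$$-\eta\Delta u+(u\cdot\nabla)u+\nabla q=f,\quad\operatorname{div}u=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{21}$$

We assume that this solution is *nondegenerate*: the homogeneous linearization of (21) at $u$ admits only the zero velocity. This holds under the usual smallness condition for uniqueness, which is the setting of [9].

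The observation is $w=F(x,u,Du)$ with $F$ smooth. This includes $\operatorname{curl}u$ for $d=2$, $\det\nabla u$, and $|Au-u_d|^2$ for smooth $u_d$. Throughout, $j$ is Borel and locally bounded.

For $d<p<\infty$ put

$$X=(W^{2,p}\cap W_0^{1,p})^d\times W^{1,p}/\mathbb R,\qquad Y=(L^p)^d\times\Big\{g\in W^{1,p}:\int_\Omega g=0\Big\}.$$

Let $\nabla_t=DT_t^{-T}\nabla$, and let $\operatorname{div}_t$ and $\Delta_t$ be the corresponding operators. Then

$$\tilde E((v,\varpi),t)=\big(-\eta\Delta_tv+(v\cdot\nabla_t)v+\nabla_t\varpi-f\circ T_t,\ I_t\operatorname{div}_tv\big),$$

$$\tilde C((v,\varpi),t)=F(T_t,v,Dv\,DT_t^{-1}).$$

**Lemma 3.1.** *For $\kappa=1$, every $p\in(d,\infty)$ and every $h\in\mathscr H$, assumptions (H1)–(H3) hold. Equation (18) has a unique solution for each $\Lambda\in V^*$. If (H4) also holds, then $J$ is shape differentiable.*

*Proof.* Since $W^{1,p}$ is an algebra on which smooth functions act smoothly, (H1) holds. On a $C^2$ domain the Stokes operator is an isomorphism from $X$ to $Y$ [2]. In particular, $(u,q)\in X$ by the usual bootstrap.

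The linearized convection terms are compact. By nondegeneracy, $\partial_u\tilde E$ is thus an isomorphism, and (18) is uniquely solvable. The implicit function theorem gives a locally unique $C^1$ branch $u^t$, hence (H2). Lastly, $\partial_t\tilde E$ and $\partial_t\tilde C$ are linear and continuous in $h$, and so is (19). ∎

All derivatives below are taken along this branch. A first consequence needs no analyticity.

**Corollary 3.1.** *Let $\partial\Omega$ be smooth. Suppose that $\nabla w\neq0$ on $\partial\Omega$, and that the critical points of $w$ in $\Omega$ and those of $w|_{\partial\Omega}$ are nondegenerate.*

*If $d=3$, then $J$ is shape differentiable for every locally bounded Borel function $j$. If $d=2$, the same holds provided that $|j(y)-j(c)|\lesssim|y-c|^s$ near each interior critical level $c$, for some $s>0$. In both cases (19) holds.*

*Proof.* The function $w$ is smooth on $\bar\Omega$. Cases 1–3 of Lemma 2.1 give $\beta\ge3/2$, except at interior critical points for $d=2$, where $\beta=1$. So (6) holds with $\kappa=1$ for large $p$. ∎

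### 3.1 The Eulerian derivative for analytic data

Suppose now that $f$ and $F$ are real analytic and that $w$ is not constant. Then $w$ is analytic in $\Omega$. If $\partial\Omega$ is analytic, $w$ is analytic on $\bar\Omega$; see [13, Chapter 6] and [10].

We call a level $c$ *accessible* if $\partial\Omega$ is analytic or $c\notin w(\partial\Omega)$. For such $c$ put

$$\beta(c)=\sup\big\{\beta\ge0:\ |\{x\in\Omega:|w-c|\le r\}|=O(r^\beta)\text{ as }r\downarrow0\big\}.$$

By Lemma A.1 and compactness, $\beta(c)>0$, and each compact set of accessible levels contains only finitely many critical ones. For analytic $\partial\Omega$ there are finitely many critical levels in all.

**Theorem 3.1.** *Under these assumptions the following hold.*

*(i) Suppose that $j$ is Lipschitz near each level that is not accessible. Suppose also that, for each accessible critical level $c$, there is $s\geq0$ with*

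$$|j(y)-j(c)|\lesssim|y-c|^{s}\ \text{ near }c,\qquad s>1-\beta(c). \tag{22}$$

*Then $J$ is shape differentiable, and its derivative is given by (19).*

*(ii) Let $c$ be an accessible critical level, and let*

$$0<s\le1-\beta(c),\qquad j(y)=\operatorname{sign}(y-c)\,|y-c|^s .$$

*Suppose that, for some $h$, the function $\dot w=\frac d{dt}\tilde C(u^t,t)|_{t=0}$ is positive at all critical points on the level $c$. Then the difference quotient of $J$ tends to $+\infty$ as $t\downarrow0$.*

*Proof.* (i) Since $\nabla w\ne0$ a.e., the preimage under $w$ of a null set is null. Hence, wherever $j$ is Lipschitz, it is differentiable at $w(x)$ for a.e. $x$. Points on levels that are not accessible therefore have neighbourhoods of type (a).

At a noncritical point on an accessible level, use case 1 of Lemma 2.1. At a critical point on such a level, use case 4 with $\beta<\beta(c)$ so close to $\beta(c)$ that $s+\beta>1$. Select a finite subcover, and choose $p$ so large that (6) holds on each of its sets of type (b). Lemma 3.1 and Theorem 2.1 now apply.

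(ii) We first claim that $|w-c|^{s-1}\notin L^1(\Omega)$. Otherwise, Lemma A.1 and compactness of the level set would give $|w-c|^{-\alpha}\in L^1(\Omega)$ for some $\alpha>1-s$. Chebyshev's inequality would then imply $\beta(c)>1-s$, contrary to the assumption.

Choose a smooth $\chi$ with $0\le\chi\le1$, such that $\chi=1$ near the critical points on the level $c$ and $\dot w>0$ on $\operatorname{supp}\chi$. Near noncritical points the function $|w-c|^{s-1}$ is integrable, because $s>0$. Thus

$$\int_\Omega\chi\,|w-c|^{s-1}dx=\infty .$$

We have $\delta_t/t\to\dot w$ in $V$, and hence uniformly. Lemma 2.3 applies to the weight $1-\chi$, whose contribution to the increment of $J$ is therefore $O(t)$. The contribution of $I_t-1$ is also $O(t)$.

On $\operatorname{supp}\chi$ we have $\delta_t>0$ for small $t>0$. Since $j$ is increasing, Fatou's lemma gives

$$\liminf_{t\downarrow0}\int_\Omega\chi\,\frac{j(w+\delta_t)-j(w)}{t}\,dx\ge s\int_\Omega\chi\,|w-c|^{s-1}\,\dot w\,dx=\infty .\qquad∎$$

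For $s=0$, condition (22) is only sufficient. Corollary 3.1 shows, for example, that $j$ may jump at a nondegenerate saddle value in three dimensions.

### 3.2 The Eulerian derivative of vorticity functionals

The situation of Theorem 3.1(ii) does occur. Let $d=2$, $n\ge2$ and $x^\perp=(-x_2,x_1)$, and take

$$f=-4n(n+1)\,\eta\,|x|^{2n-2}x^\perp .$$

On the disc of radius $R$, the field $u_R=(|x|^{2n}-R^{2n})\,x^\perp$ solves (21), since its convection term is a radial gradient. For large $\eta$ and $R$ near $1$, it is unique and nondegenerate. Its vorticity is

$$\operatorname{curl}u_R=(2n+2)|x|^{2n}-2R^{2n}.$$

Let $\Omega$ be the unit disc, $\bar\Omega\subset D$, and $w=\operatorname{curl}u_1$. The level $c=-2$ consists of the origin, and $\beta(-2)=1/n$. If $h=-x$ near $\bar\Omega$, then $R=1-t$ and $\dot w(0)=4n>0$. By Theorem 3.1, the functional

$$\int_\Omega\operatorname{sign}(\operatorname{curl}u+2)\,|\operatorname{curl}u+2|^s\,dx,\qquad0<s\le1,$$

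is shape differentiable at $\Omega$ if and only if $s>1-1/n$.

### 3.3 The Eulerian derivative of the volume of the vortex region

Let $w=\det\nabla u$, with $f$ analytic and $w\not\equiv0$. On $\partial\Omega$ the matrix $Du$ has rank at most one, so $w=0$ there. Every level $c\ne0$ is therefore accessible, although $\partial\Omega$ is only of class $C^2$.

In [9] this observation is treated for one smoothed version of the positive part. Theorem 3.1 covers $\int_\Omega\max(\det\nabla u,0)\,dx$ itself, and also the following discontinuous cost.

**Corollary 3.2.** *The functional $J_c=|\{x\in\Omega:\det\nabla u>c\}|$ is shape differentiable for every noncritical level $c>0$. The positive critical levels can accumulate only at $0$. Moreover,*

$$dJ_c(u,\Omega)h=-\frac d{dt}\langle\lambda,\tilde E((u,q),t)\rangle\Big|_{t=0}+\int_{\{w>c\}}\operatorname{div}h\,dx-c\int_{\{w=c\}}\frac{\operatorname{div}h}{|\nabla w|}\,dS,$$

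*where $\lambda$ solves*

$$\langle\lambda,\partial_u\tilde E\,(\varphi,\varpi)\rangle=\int_{\{w=c\}}\frac{\operatorname{cof}Du:D\varphi}{|\nabla w|}\,dS\qquad\text{for all }(\varphi,\varpi)\in X.$$

*Proof.* Apply Theorem 3.1(i) to $j=\mathbf 1_{(c,\infty)}$. Formula (9) and the divergence theorem give

$$\Lambda\delta=\int_{\{w=c\}}\frac{\delta}{|\nabla w|}\,dS .$$

Since $\tilde C((v,\varpi),t)=I_t^{-1}\det Dv$, we have $\partial_t\tilde C=-w\operatorname{div}h$ and $\partial_u\tilde C\,(\varphi,\varpi)=\operatorname{cof}Du:D\varphi$. Insert these in (18) and (19). ∎

## A Appendix

We use Hironaka's theorem [7] in the following form; see [3] and [19, Theorem 2.3]. Let $\sigma\not\equiv0$ be real analytic near $x_0$, with $\sigma(x_0)=0$. Then there are a neighbourhood $U_0$ of $x_0$, an analytic manifold $M$ and a proper analytic map $\Pi:M\to U_0$ with two properties:

* $\Pi$ is a diffeomorphism over $\{\sigma\ne0\}$.
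* Every point over $\{\sigma=0\}$ is the centre of coordinates $y$ in which $\sigma\circ\Pi$ and $\det D\Pi$ are monomials times units.

Here a unit is a nonvanishing analytic function.

**Lemma A.1.** *Let $x_0\in\bar\Omega$ and $c=w(x_0)$. Suppose that $w$ is analytic and nonconstant near $x_0$, and that $\partial\Omega$ is analytic near $x_0$ if $x_0\in\partial\Omega$. Then there is a neighbourhood $U$ of $x_0$ for which the following hold.*

1. *There is a field $Z$ satisfying (Z1) and (Z2) with $m=w-c$.*
2. *All critical points of $w$ in $U\cap\bar\Omega$ lie on the level $c$.*
3. *The exponents $\alpha>0$ for which $|w-c|^{-\alpha}$ is integrable in $\Omega$ near $x_0$ form a nonempty open interval.*

*Proof.* Let $\varrho$ be an analytic defining function with $\Omega=\{\varrho>0\}$ near $x_0$. Take $\varrho=1$ if $x_0\in\Omega$. Apply the resolution theorem to $\sigma=(w-c)\varrho$.

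An analytic factor of a monomial is a monomial times a unit. So, in a chart centred at a point of the compact set $\Pi^{-1}(x_0)$,

$$(w-c)\circ\Pi=y^Ae_1,\qquad\varrho\circ\Pi=y^Be_2,\qquad\det D\Pi=y^Ne_3,$$

with multi-indices $A,B,N$ and units $e_1,e_2,e_3$. Since $w(x_0)=c$, some $A_i$ is positive. After shrinking the chart, define

$$\hat Z=\frac{y_i}{A_i+y_i\,\partial_i\log|e_1|}\,\partial_i .$$

This smooth field satisfies $\hat Z(y^Ae_1)=y^Ae_1$. Moreover, $\hat Zg/g$ extends smoothly whenever $g$ is a monomial times a unit.

Cover $\Pi^{-1}(x_0)$ by finitely many such charts, with fields $\hat Z_\nu$. Choose smooth cutoffs $\chi_\nu$, compactly supported in these charts, whose sum is $1$ near $\Pi^{-1}(x_0)$. By properness, the sum is $1$ on $\Pi^{-1}(\bar U)$ for a small ball $U$ about $x_0$. Put $W=\sum_\nu\chi_\nu\hat Z_\nu$, and let $Z$ be its push-forward to $U'$.

Then $Zw=w-c$, so $Zm=ZZm=m$. Also $|Z\sigma|\lesssim|\sigma|$ and $|Z\varrho|\lesssim|\varrho|$. This proves (Z2). Next,

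$$Z_i\circ\Pi=W\Pi_i,\qquad(\operatorname{div}Z)\circ\Pi=\sum_\nu\Big(\operatorname{div}_y(\chi_\nu\hat Z_\nu)+\chi_\nu\frac{\hat Z_\nu(\det D\Pi)}{\det D\Pi}\Big),$$

where each summand is computed in its own chart. These functions extend smoothly to $M$. They and their derivatives along $W$ are thus bounded on the compact set $\Pi^{-1}(\bar U)$. This proves (Z1), and hence assertion 1.

Since $Z$ is bounded, $|w-c|\lesssim|\nabla w|$ in $U\cap\Omega$. The bound $|Z\varrho|\lesssim|\varrho|$ shows that the normal component of $Z$ tends to zero at $\partial\Omega$. The same inequality therefore holds on $U\cap\partial\Omega$ with the tangential gradient. Assertion 2 follows.

In each chart, $\Pi^{-1}(\Omega)$ is a union of orthants, up to a null set. On these orthants,

$$|(w-c)\circ\Pi|^{-\alpha}\,|\det D\Pi|\asymp\prod_i|y_i|^{N_i-\alpha A_i}.$$

Hence $|w-c|^{-\alpha}$ is integrable in $\Omega$ near $x_0$ exactly when $\alpha A_i<N_i+1$ for every $i$, in each of the finitely many charts that meet $\Pi^{-1}(\Omega)$. This proves assertion 3. ∎
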